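# Estimating Derivatives of Noisy Functions: A Proof without Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moré and Wild gave two-sided bounds on the least expected squared error of a forward difference. Their theorem assumes a twice differentiable function with bounded second derivative that is not identically zero, additive iid noise of finite positive variance, and an interval long enough to contain their difference parameter. We prove the theorem and the near-optimality of that parameter in a few lines, from Taylor's theorem and the inequality $2ab\le a^2+b^2$. The comparison functions of the original proof, and their minimization, are not needed. Under the analogous assumptions on the third or fourth derivative, the same argument gives the bounds for central differences.

## 1 Introduction

We study the accuracy of the most common estimate of a derivative: Given noisy values of a function $f$ and a point $t_0$, how small can the error in the quotient

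$$\frac{f(t_0+h)-f(t_0)}{h}$$

be made by the choice of $h$? Moré and Wild [7] answered this question for a twice differentiable function perturbed by independent and identically distributed (iid) noise with standard deviation $\varepsilon_f>0$. Suppose that the absolute value of the second derivative lies between $\mu_L$ and $\mu_M>0$ on an interval that admits the step

$$h_M=8^{1/4}\left(\frac{\varepsilon_f}{\mu_M}\right)^{1/2}. \tag{1}$$

Then no step in the interval has an expected squared error below $\sqrt2\,\mu_L\varepsilon_f$, and the step $h_M$ has an expected squared error of at most $\sqrt2\,\mu_M\varepsilon_f$.

The error is hard to minimize directly because the intermediate point in the Taylor remainder moves with $h$. The proof in [7] therefore encloses the error between two explicit functions of $h$, minimizes these functions, and transfers the minima to the given interval.

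Our purpose is to remove this part of the proof. We compare two numbers at a fixed $h$: the size $r$ of the Taylor remainder and the standard deviation $\sigma$ of the difference of two function values. The lower bound is the inequality $r^2+\sigma^2\ge 2r\sigma$, and the upper bound is the observation that $r\le\sigma$ at $h_M$. The original proof is already elementary, and we keep its first step, the splitting of the error into bias and variance. What we simplify is the argument that follows that step.

Section 2 states the model and the standard facts that we use. Section 3 proves the main theorem of [7] and its corollary, and compares the proof with earlier work. Section 4 extends the argument to central differences.

## 2 Background

We adopt the model of [7]. On an interval $I$ the computed function is

$$f(t)=f_s(t)+\varepsilon(t), \tag{2}$$

where $f_s$ is deterministic and the random variables $\varepsilon(t)$ are iid with variance $\varepsilon_f^2$, $0<\varepsilon_f<\infty$. The mean and the distribution of the noise are otherwise arbitrary. For a vector-valued function of several variables, the model applies to each component along a line.

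Two textbook facts are needed for the main theorem. The first is that a random variable $X$ of finite variance satisfies

$$\mathrm E\{X^2\}=\mathrm E\{X\}^2+\mathrm{Var}\{X\}. \tag{3}$$

The second is Taylor's theorem [8, Theorem 5.15]: If $f_s$ is $q$ times differentiable on $I$ and $t_0,t_0+h\in I$, then

$$f_s(t_0+h)-\sum_{k=0}^{q-1}\frac{f_s^{(k)}(t_0)}{k!}h^k=\frac{f_s^{(q)}(\xi)}{q!}h^q \tag{4}$$

for some $\xi$ between $t_0$ and $t_0+h$. We use no result from [7], and theorem and equation numbers for [7] refer to the 2010 preprint.

## 3 Estimating Derivatives by Forward Differences

Let $I=[t_0,t_0+h_0]$. For $0<h\le h_0$ the squared error of the forward difference is

$$\mathcal E(h)=\left(\frac{f(t_0+h)-f(t_0)}{h}-f_s'(t_0)\right)^2 .$$

The following statement contains both Theorem 3.2 of [7] and the bounds in Corollary 3.3 of [7]. The condition $\mu_M>0$ is also assumed there.

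**Theorem 3.1** *Let $f$ satisfy (2), where $f_s$ is twice differentiable on $I$ and $\mu_L\le|f_s''|\le\mu_M$ on $I$ for constants $\mu_L\ge0$ and $\mu_M>0$. If the parameter (1) satisfies $h_M\le h_0$, then*

$$\sqrt2\,\mu_L\varepsilon_f\;\le\;\min_{0<h\le h_0}\mathrm E\{\mathcal E(h)\}\;\le\;\mathrm E\{\mathcal E(h_M)\}\;\le\;\sqrt2\,\mu_M\varepsilon_f .$$

**Proof.** Set $\sigma=\sqrt2\,\varepsilon_f$ and $r=|f_s(t_0+h)-f_s(t_0)-hf_s'(t_0)|$. The random variable $f(t_0+h)-f(t_0)-hf_s'(t_0)$ has mean $\pm r$ and variance $\sigma^2$, so (3) and (4) give

$$h^2\,\mathrm E\{\mathcal E(h)\}=r^2+\sigma^2,\qquad \mu_Lh^2\le 2r\le\mu_Mh^2. \tag{5}$$

For every $h$ we thus have

$$r^2+\sigma^2\ge 2r\sigma\ge\mu_L\sigma h^2 .$$

For $h=h_M$, definition (1) reads $\mu_Mh^2=2\sigma$. Hence $r\le\sigma$, and

$$r^2+\sigma^2\le2\sigma^2=\mu_M\sigma h^2 .$$

Dividing by $h^2$ gives both bounds. The minimum exists because $(r^2+\sigma^2)/h^2$ is continuous on $(0,h_0]$ and tends to infinity as $h\to0$. ■

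The remaining assertion of Corollary 3.3 in [7] is now immediate.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, if $\mu_L>0$, then*

$$\mathrm E\{\mathcal E(h_M)\}\le\frac{\mu_M}{\mu_L}\,\min_{0<h\le h_0}\mathrm E\{\mathcal E(h)\}.$$

**Proof.** The two outer terms in Theorem 3.1 have ratio $\mu_M/\mu_L$. ■

The proof also explains the constants. The factor $\sqrt2$ comes from the standard deviation of a difference of two function values. The factor $8^{1/4}$ marks the step at which the largest possible remainder equals that standard deviation.

Neither inequality used in the proof is stronger than necessary, since both can be recovered from the theorem and the identity in (5). If $f_s$ is quadratic and $\mu_L=|f_s''|$, the lower bound is exactly $r^2+\sigma^2\ge2r\sigma$. To recover the Taylor estimate in (5) at $h=h_0$, fix $f_s$ and vary the noise level. The choice $\sigma=\mu_Mh^2/2$ makes $h_M=h$, and the upper bound becomes $2r\le\mu_Mh^2$. If $r>0$, the choice $\sigma=r$ then has $h_M\le h$, and the lower bound gives $\mu_Lh^2\le2r$. If $r=0$, the same conclusion follows by letting $\sigma\to0$. In this sense Theorem 3.1 is a restatement of the two-sided estimate for the Taylor remainder.

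The closest earlier argument is that of Moré and Wild [7], to whom the theorem is due. They bound the expected error by the functions

$$\phi(h;\mu)=\tfrac14\mu^2h^2+2\varepsilon_f^2/h^2,\qquad \mu=\mu_L,\ \mu_M,$$

in their Lemma 3.1. They next record the convexity, minimum value, and minimizer of $\phi$ in (7) and (8), leaving the calculation to the reader. Their Theorem 3.2 compares the minima over the interval with the unconstrained minima, and their Corollary 3.3 returns to $\phi$ to bound the error at $h_M$.

The proof above has no counterpart to these steps. One could also minimize $\phi$ with the inequality $2ab\le a^2+b^2$, but applying it to the actual remainder makes $\phi$ unnecessary. The factor $h^2$ then cancels at once, and it does not matter how $\xi$ depends on $h$. We never need to know that $h_M$ minimizes anything.

Minimizing an explicit error bound is also the method of other work. Gill, Murray, Saunders, and Wright [4] use it for bounded rounding errors. Brekelmans, Driessen, Hamers, and den Hertog [1] use it for stochastic noise and, as noted in [7], obtain the upper bound and $h_M$. Chen and Wild [2, Theorem 4.3] use it to prove an upper bound along random directions.

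The ideas behind our shortcut are classical, and we claim only their use for the exact two-sided bound. Balancing truncation error against noise is the usual rule for choosing a step; see Shi, Xie, Xuan, and Nocedal [9]. Bounding a sum of powers by a product in which the variable cancels is the basic device of geometric programming [3]. Li, Lam, and Peng [6, Section 2.1] state an inequality of this kind for the leading terms of the asymptotic error of a central difference.

## 4 Extensions

Other difference formulas require only a change of weights. If $0<\theta<1$, the weighted arithmetic–geometric mean inequality [5, Theorem 9], applied to $a^2/\theta$ and $b^2/(1-\theta)$, states that

$$a^2+b^2\ge\kappa\,a^{2\theta}b^{2-2\theta},\qquad \kappa=\theta^{-\theta}(1-\theta)^{\theta-1}, \tag{6}$$

for $a,b\ge0$, with equality when $a^2/\theta=b^2/(1-\theta)$.

Let $s_1,\dots,s_m$ be distinct nodes, and let $w_1,\dots,w_m$ be weights that sum to zero and are not all zero. Assume that $t_0\in I$, that $t_0+s_jh\in I$ for $0<h\le h_0$, and that $f_s$ is $d\ge1$ times differentiable on $I$. Define

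$$\mathcal E_w(h)=\Big(h^{-d}\sum_j w_jf(t_0+s_jh)-f_s^{(d)}(t_0)\Big)^2$$

and

$$r=\Big|\sum_j w_jf_s(t_0+s_jh)-h^df_s^{(d)}(t_0)\Big|,\qquad \sigma=\varepsilon_f\Big(\sum_j w_j^2\Big)^{1/2}.$$

**Theorem 4.1** *Let $f$ satisfy (2), and assume that*

$$c\mu_Lh^q\le r\le c\mu_Mh^q,\qquad 0<h\le h_0, \tag{7}$$

*for constants $q>d$, $c>0$, $\mu_L\ge0$, and $\mu_M>0$. Set $\theta=d/q$, and define $h_w>0$ by $c\mu_Mh_w^q=\sigma\,(\theta/(1-\theta))^{1/2}$. If $h_w\le h_0$, then*

$$\kappa\,(c\mu_L)^{2\theta}\sigma^{2-2\theta}\le\min_{0<h\le h_0}\mathrm E\{\mathcal E_w(h)\}\le\mathrm E\{\mathcal E_w(h_w)\}\le\kappa\,(c\mu_M)^{2\theta}\sigma^{2-2\theta}.$$

**Proof.** The mean of the noise cancels because the weights sum to zero, and so (3) gives $h^{2d}\,\mathrm E\{\mathcal E_w(h)\}=r^2+\sigma^2$. For every $h$, (6) and (7) yield

$$r^2+\sigma^2\ge\kappa\,r^{2\theta}\sigma^{2-2\theta}\ge\kappa\,(c\mu_L)^{2\theta}\sigma^{2-2\theta}h^{2d}.$$

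For $h=h_w$, the numbers $a=c\mu_Mh^q$ and $b=\sigma$ give equality in (6), and thus

$$r^2+\sigma^2\le a^2+\sigma^2=\kappa\,(c\mu_M)^{2\theta}\sigma^{2-2\theta}h^{2d}.$$

Divide by $h^{2d}$. The minimum exists as in Theorem 3.1. ■

We apply this result on $I=[t_0-h_0,t_0+h_0]$ to the central differences

$$\frac{f(t_0+h)-f(t_0-h)}{2h},\qquad \frac{f(t_0+h)-2f(t_0)+f(t_0-h)}{h^2},$$

for which $(d,q)=(1,3)$ and $(d,q)=(2,4)$, respectively. Both quotients are even in $h$, so positive steps suffice. Assume that $f_s$ is $q$ times differentiable with $\mu_L\le|f_s^{(q)}|\le\mu_M$ on $I$ and $\mu_M>0$. Using (4) at $h$ and at $-h$, we find points $\xi_\pm\in I$ with

$$r=c\,h^q\left|\tfrac12\big(f_s^{(q)}(\xi_+)+f_s^{(q)}(\xi_-)\big)\right|,$$

where $c=1/6$ and $c=1/12$, respectively. Derivatives have the intermediate value property [8, Theorem 5.12], so the average is itself a value of $f_s^{(q)}$ on $I$, and (7) holds. When $h_w\le h_0$, Theorem 4.1 gives the bounds in Table 1.

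**Table 1:** Parameters and bounds for central differences.

| Derivative | $\sigma$ | $\theta$ | $h_w$ | Bound, with $\mu=\mu_L$ (lower) or $\mu_M$ (upper) |
|---|---|---|---|---|
| $f_s'$ | $\varepsilon_f/\sqrt2$ | $1/3$ | $(3\varepsilon_f/\mu_M)^{1/3}$ | $\frac14\,3^{1/3}\mu^{2/3}\varepsilon_f^{4/3}$ |
| $f_s''$ | $\sqrt6\,\varepsilon_f$ | $1/2$ | $2^{5/8}3^{3/8}(\varepsilon_f/\mu_M)^{1/4}$ | $\mu\,\varepsilon_f/\sqrt6$ |

These are Theorems 4.2 and 4.4 of [7], each of which is proved there with its own comparison function. The constant $2^{5/8}3^{3/8}\approx2.33$ agrees with the decimal value in equation (15) of the preprint, where the closed form is misprinted as $2^{5/8}3^{1/8}$. General formulas of this type are also treated in [9, Section 3], for bounded noise and up to higher-order terms.
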